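\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kh}{\widehat{k}^{*}}
\newcommand{\Wh}{\widehat{W}}

\title{Three Sample Means:\\ A Short Proof of Consistency for Changepoint\\ Estimation in Toroidal and Spherical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of observations on a torus or a sphere may change its mean direction at an unknown time. Biswas, Banerjee and Laha estimate this time by maximising a cumulative sum of Mahalanobis-type scores, and their main theorem asserts that the estimate is consistent. We give a short proof, consisting of one deterministic inequality between three sample means and the strong law of large numbers. The proof gives the stronger conclusion that the error, counted in observations, is bounded in probability. It also accounts for the estimation of the dispersion matrix. The original argument tacitly assumes that the mean score changes, and it measures the error as a fraction of the sample size. We show that the assertion is false without either convention.
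\end{abstract}

\section{Introduction}

Wind and wave directions recorded together form a point on a torus, and the position of a storm is a point on a sphere. When such data are ordered in time, one wants to know whether their mean direction has changed, and when. For a single angle the question goes back to \citet{Lombard}; see \citet{LAL} for a recent method. For pairs of angles, \citet{BBL}, called BBL below, convert each observation into a real score by means of a ``curved dispersion matrix''. They estimate the changepoint $k^*$ by the point $\kh$ at which the cumulative sum (CUSUM) of the centred scores is largest in absolute value. Their Theorem~1 asserts that $\kh$ is consistent.

Estimators of this kind have been studied at length. \citet{Carlstein} proved consistency in a nonparametric setting, and \citet{Dumbgen} obtained an error of order $O_p(1)$. For changes in a mean see \citet{Bai}, \citet{KL} and \citet{BW}, and for tail bounds see \citet{FergerA}. The closest general result is that of \citet{BWZ}, which allows a data-dependent seminorm.

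The usual proof of consistency has three steps. The CUSUM is split into its expectation and a noise process, the fall of the expectation away from its peak is bounded below, and the noise is bounded uniformly over all candidate locations. BBL use Donsker's theorem for the last step, and \citet[Section~4]{BWZ} use a maximal inequality. The order $O_p(1)$ then requires a further estimate of the noise near $k^*$, by dyadic blocks or by a H\'ajek--R\'enyi inequality. The recent proof of \citet[Lemma~E.1]{MO} also starts from the split into signal and noise.

\medskip
\noindent\textbf{Our contribution:}
\begin{enumerate}
\item We replace all these steps by one inequality about real numbers (Lemma~\ref{lem:three}). If the estimate overshoots $k^*$, then the mean of the scores it has overshot must be far from the mean of all the scores after $k^*$. By the law of large numbers, this cannot happen for a long overshoot.
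\item This proves $\kh-k^*=O_p(1)$ directly, on both surfaces (Theorem~\ref{thm:main}). We do not compute the expected CUSUM, and we use no functional limit theorem, argmax theorem or maximal inequality. The strong law is needed only for bounded i.i.d.\ variables, where it follows from a fourth moment and the Borel--Cantelli lemma.
\item The proof in BBL treats the scores as independent, although they share an estimated matrix. Ours covers the scores as they are actually computed.
\end{enumerate}

Comparing the criterion at $k$ with a multiple of its value at $k^*$ is an old device; to our recollection it occurs in the rate proofs of \citet{Dumbgen} and \citet{BWZ}. Indexing the data from the changepoint, and the resulting two-sided random walk, go back to \citet{Hinkley}. A pathwise comparison of variation between and within regimes is used for a different estimator by \citet{GM}. What we add is that, for the unweighted CUSUM, the distance $|k-k^*|$ cancels exactly and leaves only sample means. We have not found this inequality in the literature. Much of the work cited above also treats weights, dependence or shrinking changes, which we do not.

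\medskip
\noindent\textbf{The statement being proved:}
Theorem~1 of BBL is printed as $\kh\overset{p}{\to}k^*$. Its proof takes $k^*=\lfloor nu^*\rfloor$ with $0<u^*<1$, needs the change $\Delta$ in the mean score to be nonzero, and arrives at $\kh/n\overset{p}{\to}u^*$. Theorem~\ref{thm:main} below contains this statement. The more literal readings are false. Corollary~\ref{cor:exact} determines when $\PP(\kh=k^*)\to1$, and this fails whenever the two distributions overlap. Remark~\ref{rmk:mirror} gives a change of mean direction for which $\Delta=0$ and even $\kh/n$ is inconsistent.

\medskip
Sections~\ref{sec:geom}--\ref{sec:model} define the estimator. Section~\ref{sec:theory} proves the theorem and then derives its complements. Section~\ref{sec:concl} concludes.

\section{Intrinsic geometry of torus and sphere}\label{sec:geom}

On either surface we regard an observation $\psi=(\phi,\theta)$ as a point of $\mathbb{T}=(\mathbb{R}/2\pi\mathbb{Z})^2$, with $\theta\in[0,\pi)$ on the sphere. For the torus, let $\rho=r/R\in(0,1]$ be the ratio of the radii.

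The coordinate lines through $(0,0)$ and $(t,t)$ cut the surface into four pieces. The area formulas of BBL assign them the proportions $xy$, $(1-x)y$, $x(1-y)$ and $(1-x)(1-y)$. Here $x=t/(2\pi)$, while $y=(t+\rho\sin t)/(2\pi)$ on the torus and $y=(1-\cos t)/2$ on the sphere. BBL call the least of the four the square of the angle $t$. It equals $\min(x,1-x)\min(y,1-y)$, which gives the following closed form.

\begin{definition}
Represent angles in $[-\pi,\pi)$. The \emph{square of an angle} is
\[
A(t)=\frac{t(t+\rho\sin t)}{4\pi^2}\quad\text{(torus)},\qquad
A(t)=\frac{|t|(1-|\cos t|)}{4\pi}\quad\text{(sphere)}.
\]
Put $Y(\psi)=v(\psi)v(\psi)^T$, where
\[
v(\phi,\theta)=
\begin{cases}
\big(\sgn(\phi)\sqrt{A(\phi)},\ \sgn(\theta)\sqrt{A(\theta)}\,\big)^T&\text{(torus)},\\[2pt]
\big(\sgn(\phi)\sqrt{A(\phi)},\ \sqrt{A(\theta\bmod\pi)}\,\big)^T&\text{(sphere)}.
\end{cases}
\]
\end{definition}

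Each coordinate of $v$ is a function of one angle and is bounded by $1$. Apart from finitely many points, it is smooth with nonzero derivative. Hence $Y$ is bounded and almost everywhere continuous, and $v(\Psi)$ has a density on $\mathbb{R}^2$ whenever $\Psi$ has a density on $\mathbb{T}$. The theorem uses nothing else about the geometry.

\section{Curved dispersion matrix}\label{sec:disp}

\begin{definition}
A point $\mu=(\mu_\phi,\mu_\theta)$ is a \emph{mean direction} of a law $G$ on $\mathbb{T}$ if
\begin{equation}\label{eq:mean}
\int e^{\mathrm{i}\phi}\,dG=e^{\mathrm{i}\mu_\phi}\Big|\int e^{\mathrm{i}\phi}\,dG\Big|,\qquad
\int e^{\mathrm{i}\theta}\,dG=e^{\mathrm{i}\mu_\theta}\Big|\int e^{\mathrm{i}\theta}\,dG\Big|.
\end{equation}
The corresponding \emph{curved dispersion matrix} is $\Sigma(G,\mu)=\int Y(\psi-\mu)\,dG(\psi)$.
\end{definition}

If $F$ has a density and $\Psi\sim F$, then $v(\Psi-\mu)$ is not confined to a line, so $\Sigma(F,\mu)$ is positive definite. We write
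\[
\mathcal{W}(F)=\{\Sigma(F,\mu)^{-1}:\ \mu\text{ is a mean direction of }F\}.
\]
This is a single matrix unless an integral in \eqref{eq:mean} vanishes. We allow that case too.

\begin{lem}\label{lem:matrix}
Let $G_n\to F$ weakly, where $F$ has a density, and let $\mu_n$ be a mean direction of $G_n$. Then, along a subsequence, $\Sigma(G_n,\mu_n)^{-1}$ exists and converges to an element of $\mathcal{W}(F)$.
\end{lem}

\begin{proof}
Take a subsequence along which $\mu_n\to\mu$. Equations \eqref{eq:mean} pass to the limit, so $\mu$ is a mean direction of $F$. The translate of $G_n$ by $-\mu_n$ converges weakly to the translate of $F$ by $-\mu$, which has a density. As $Y$ is bounded and almost everywhere continuous, $\Sigma(G_n,\mu_n)$ tends to the invertible matrix $\Sigma(F,\mu)$.
\end{proof}

\section{Change in mean direction of toroidal and spherical data}\label{sec:model}

Let $F_1$ and $F_2$ be fixed laws which, as in BBL, have densities. They need not belong to a common family. Let $\Psi_1,\dots,\Psi_n$ be independent, with
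\[
\Psi_i\sim F_1\quad(i\le k^*),\qquad \Psi_i\sim F_2\quad(i>k^*),
\]
where $1\le k^*<n$ and $k^*/n\to u^*$. Put $F=u^*F_1+(1-u^*)F_2$.

Let $\widehat F_n$ be the empirical law of the whole sample and $\widehat\mu$ a mean direction of it. Put $\Wh=\Sigma(\widehat F_n,\widehat\mu)^{-1}$, with $\Wh=0$ if the inverse does not exist. The scores and their CUSUM are
\begin{equation}\label{eq:Q}
Q_i=v(\Psi_i)^T\,\Wh\,v(\Psi_i)=\tr\big(\Wh\,Y(\Psi_i)\big),\qquad C_k=\sum_{i=1}^k(Q_i-\bar Q).
\end{equation}
Let $\widehat S_Q^2$ be the sample variance of the scores, and put $U_Q(k)=C_k/(\sqrt n\,\widehat S_Q)$, with $0/0=0$. The test statistic and the estimator of BBL are
\[
\mathcal{M}_n=\max_{1\le k<n}|U_Q(k)|,\qquad
\kh=\arg\max_{1\le k<n}|U_Q(k)|=\arg\max_{1\le k<n}|C_k|.
\]
Ties may be broken by any measurable rule.

Write $\Gamma_s=\int Y\,dF_s$ for $s=1,2$. With a weight matrix $W$, the mean scores before and after the change are $\tr(W\Gamma_1)$ and $\tr(W\Gamma_2)$. The requirement $\Delta\ne0$ of BBL therefore reads
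\begin{equation}\label{eq:D}
\Delta(W):=\tr(W\Gamma_1)-\tr(W\Gamma_2)\ne0\qquad\text{for }W\in\mathcal{W}(F).
\end{equation}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Consistency}

\begin{lem}[Three sample means]\label{lem:three}
Let $Q_1,\dots,Q_n$ be any real numbers, with CUSUM $C_k$, and let $1\le m<n$. Let $a$ be the mean of $Q_1,\dots,Q_m$ and $b$ the mean of $Q_{m+1},\dots,Q_n$. Suppose that $k\neq m$ and $|C_k|\ge|C_m|$, and let $c$ be the mean of the $Q_i$ with $\min(k,m)<i\le\max(k,m)$. Then
\[
|c-b|\ge\frac mn\,|a-b|\quad\text{if }k>m,\qquad
|c-a|\ge\frac{n-m}{n}\,|a-b|\quad\text{if }k<m.
\]
\end{lem}

\begin{proof}
Let $k>m$ and put $d=\bar Q-b=\frac mn(a-b)$. Since $C_n=0$, we have $C_m=(n-m)d$, and so $C_k=C_m+(k-m)(c-\bar Q)=(n-k)d+(k-m)(c-b)$. Therefore
\[
(n-m)|d|=|C_m|\le|C_k|\le(n-k)|d|+(k-m)|c-b|.
\]
Subtract $(n-k)|d|$ and divide by $k-m$ to get $|d|\le|c-b|$. For $k<m$, reverse the order of the sequence.
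\end{proof}

\begin{thm}[Consistency of the estimated changepoint]\label{thm:main}
Let $0<u^*<1$ and assume \eqref{eq:D}. Then $\kh-k^*=O_p(1)$, both on the torus and on the sphere. In particular, $\kh/n\overset{p}{\to}u^*$.
\end{thm}

\begin{proof}
The claim concerns only the law of the sample for each $n$. We may therefore take $\Psi_i=X_{i-k^*}$, where $(X_j)_{j\in\mathbb{Z}}$ is one independent sequence with $X_j\sim F_1$ for $j\le0$ and $X_j\sim F_2$ for $j\ge1$. By the strong law, almost surely,
\begin{equation}\label{eq:slln}
\frac1\ell\sum_{j=1-\ell}^{0}Y(X_j)\to\Gamma_1,\qquad
\frac1\ell\sum_{j=1}^{\ell}Y(X_j)\to\Gamma_2\qquad(\ell\to\infty).
\end{equation}
Applied to the countably many trigonometric monomials, the strong law also gives $\widehat F_n\to F$ weakly, almost surely. Fix an outcome with these properties.

Suppose that $\kh-k^*$ is unbounded in $n$. Pass to a subsequence along which it tends to $+\infty$ or to $-\infty$ and, by Lemma~\ref{lem:matrix}, $\Wh\to W\in\mathcal{W}(F)$. Apply Lemma~\ref{lem:three} with $m=k^*$ and $k=\kh$. By \eqref{eq:Q} and \eqref{eq:slln}, $a\to\tr(W\Gamma_1)$ and $b\to\tr(W\Gamma_2)$, while $c$ has the same limit as $b$ in the first case and as $a$ in the second. The lemma gives
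\[
0\ge\min(u^*,1-u^*)\,|\Delta(W)|,
\]
contrary to \eqref{eq:D}. Thus $L=\sup_n|\kh-k^*|$ is almost surely finite, and
$\sup_n\PP(|\kh-k^*|>j)\le\PP(L>j)\to0$ as $j\to\infty$.
\end{proof}

\begin{rmk}
If the scores are taken to be i.i.d.\ on each side of $k^*$, as in the proof of BBL, then Lemma~\ref{lem:matrix} is not needed. Lemma~\ref{lem:three} and the strong law give $\kh-k^*=O_p(1)$ for any two integrable score distributions with different means.
\end{rmk}

\subsection{Complements}

The proof of the main theorem is complete, and nothing in this subsection is needed for it. We first make the argument quantitative. This covers changepoints near the ends of the sample, and it proves the exponential decay of the type~II error asserted in Corollary~2 of BBL.

\begin{cor}\label{cor:exp}
Let $0\le u^*\le1$, assume \eqref{eq:D}, and put $\tau=\min(k^*,n-k^*)/n$. There are constants $K,\gamma>0$ such that, for all $n$ and all $j\ge1$,
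\[
\PP(|\kh-k^*|\ge j)\le Ke^{-\gamma\tau^2j},\qquad
\PP(\mathcal{M}_n<\gamma\tau\sqrt n)\le Ke^{-\gamma\tau n}.
\]
Hence $(\kh-k^*)/n\overset{p}{\to}0$ whenever $\tau\sqrt n\to\infty$. If $0<u^*<1$, the type~II error at any fixed critical value is exponentially small in $n$.
\end{cor}

\begin{proof}
For independent centred variables with $|z_i|\le2$ and partial sums $S_\ell$,
\begin{equation}\label{eq:hoeff}
\PP(|S_\ell|\ge\varepsilon\ell\text{ for some }\ell\ge j)\le2e^{-j\varepsilon^2/8}.
\end{equation}
Indeed, $\mathbb{E}e^{\lambda z_i}\le e^{2\lambda^2}$ \citep{Hoeffding}, so $\exp(\lambda S_\ell-2\lambda^2\ell)$ is a nonnegative supermartingale starting at $1$. It reaches a level $x$ with probability at most $1/x$. Now take $\lambda=\pm\varepsilon/4$. Below, $K$ and $\gamma$ may change from line to line.

Let $\|W\|$ be the sum of the absolute entries of $W$. There are $\delta>0$ and a finite set $\mathcal{H}$ of real trigonometric monomials with the following property. If $|\int h\,d(G-F)|\le\delta$ for all $h\in\mathcal{H}$, and $\mu$ is a mean direction of $G$, then $W=\Sigma(G,\mu)^{-1}$ exists and
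\begin{equation}\label{eq:good}
\|W\|\le1/\delta,\qquad|\Delta(W)|\ge3\delta.
\end{equation}
Otherwise, letting $\delta\downarrow0$ and letting $\mathcal{H}$ exhaust the monomials, we would obtain a sequence contradicting Lemma~\ref{lem:matrix} and \eqref{eq:D}. Since $\mathbb{E}\int h\,d\widehat F_n\to\int h\,dF$, inequality \eqref{eq:hoeff} shows that $\Wh$ satisfies \eqref{eq:good} outside an event of probability at most $Ke^{-\gamma n}$.

Under \eqref{eq:good}, an entrywise error of at most $\varepsilon$ in an average in \eqref{eq:slln} puts the corresponding mean of scores within $\varepsilon/\delta$ of $\tr(\Wh\Gamma_s)$. Use \eqref{eq:hoeff} with $\varepsilon=\delta^2$ on the two full segments. Outside an event of probability at most $Ke^{-\gamma\tau n}$, we then have both \eqref{eq:good} and $|a-b|\ge\delta$. We work outside this event.

Now $|C_{k^*}|=k^*(n-k^*)|a-b|/n\ge n\tau\delta/2$. Also $0\le Q_i\le1/\delta$ and $a\neq b$, so $0<\widehat S_Q\le1/\delta$. Hence $\mathcal{M}_n\ge\delta^2\tau\sqrt n/2$, which proves the second bound.

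If $\kh\ge k^*+j$, then $|c-b|\ge\tau\delta$ by Lemma~\ref{lem:three}. Both $b$ and $c$ are means of at least $j$ scores starting at $k^*+1$. So, for some $\ell\ge j$, an entry of the second average in \eqref{eq:slln} has error at least $\tau\delta^2/2$. By \eqref{eq:hoeff} this has probability at most $Ke^{-\gamma\tau^2j}$. The case $\kh\le k^*-j$ is symmetric. Finally we may assume $j\le n$, so that $\tau n\ge\tau^2j$, and the first bound follows.
\end{proof}

Next we determine when the printed statement $\kh\overset{p}{\to}k^*$ holds literally. The limit law is of the classical type found by \citet{Hinkley} and \citet{Dumbgen}.

\begin{cor}\label{cor:exact}
In Theorem~\ref{thm:main}, suppose that $\mathcal{W}(F)=\{W\}$. Put $q=v^TWv$ and $g=\sgn(\Delta(W))\,(q-\int q\,dF)$. Define $Z_0=0$ and $Z_j-Z_{j-1}=g(X_j)$ for $j\in\mathbb{Z}$. Then $\kh-k^*$ converges in distribution to the almost surely unique maximiser $J$ of $Z$. Moreover, $\PP(\kh=k^*)\to1$ if and only if
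\begin{equation}\label{eq:sep}
F_1(g>0)=F_2(g<0)=1.
\end{equation}
\end{cor}

\begin{proof}
Use the construction in the proof of Theorem~\ref{thm:main}. Almost surely $\Wh\to W$, by Lemma~\ref{lem:matrix} applied to arbitrary subsequences. Hence $\bar Q\to\int q\,dF$ and $C_{k^*}/n\to u^*(1-u^*)\Delta(W)\neq0$. It follows that $|C_{k^*+j}|-|C_{k^*}|\to Z_j$ for every fixed $j$. So any value that the bounded sequence $\kh-k^*$ takes infinitely often maximises $Z$.

Ellipses are null sets, so the variables $g(X_j)$ have no atoms and the $Z_j$ are almost surely distinct. Thus $\kh-k^*=J$ for all large $n$. If $J=0$ almost surely, then $Z_{-1}<0$ and $Z_1<0$ almost surely, which is \eqref{eq:sep}. Conversely, under \eqref{eq:sep} the walk increases up to time $0$ and decreases afterwards.
\end{proof}

Condition \eqref{eq:sep} forces $F_1$ and $F_2$ to be mutually singular. It fails for all von Mises and Fisher models, so $O_p(1)$ cannot be replaced by $o_p(1)$ in Theorem~\ref{thm:main}.

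\begin{rmk}[Condition \eqref{eq:D} cannot be dropped]\label{rmk:mirror}
On the torus, let $F_1$ have independent von Mises coordinates with concentration $2$ and mean direction $(\pi/4,\pi/4)$. Let $F_2$ be the same model with mean direction $(-\pi/4,-\pi/4)$. Then $F_2$ is the image of $F_1$ under $\psi\mapsto-\psi$. Since $v(-\psi)=-v(\psi)$ almost everywhere, the matrices $Y(\Psi_1),\dots,Y(\Psi_n)$ are i.i.d., and $\Delta=0$. The integrals in \eqref{eq:mean} have positive real part for $G=F$, so $\mathcal{W}(F)=\{W\}$ and $\Wh\overset{p}{\to}W$.

By Donsker's theorem \citep{Billingsley}, i.i.d.\ variables $z_i$ with finite variance $\sigma^2$ satisfy $n^{-1/2}\sum_{i\le nt}(z_i-\bar z)\Rightarrow\sigma B_0(t)$ in $D[0,1]$, where $B_0$ is a standard Brownian bridge. Applied to the entries of $Y(\Psi_i)$, this shows that replacing $\Wh$ by $W$ changes $C_k$ by $o_p(\sqrt n)$, uniformly in $k$. With $q=v^TWv$ we also have $\max_i|Q_i-q(\Psi_i)|\overset{p}{\to}0$, so $\widehat S_Q^2\overset{p}{\to}\operatorname{Var}q(\Psi_1)>0$. Hence
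\[
U_Q(\lfloor nt\rfloor)\Rightarrow B_0(t),\qquad \mathcal{M}_n\overset{d}{\to}\sup_t|B_0(t)|.
\]
If $\kh/n\overset{p}{\to}u^*$, then $\mathcal{M}_n=|U_Q(\kh)|$ would also converge in distribution to $|B_0(u^*)|$. This is impossible, because $\sup_t|B_0(t)|\ge|B_0(u^*)|$, with strict inequality on an event of positive probability. So the estimator is inconsistent although the mean direction has changed; compare \citet{FergerB} on changepoint estimators when there is no change.

The same computation with $F_1=F_2$ gives the Kolmogorov null limit of BBL, with the estimated matrix, whenever the mean direction is unique.
\end{rmk}

\section{Conclusion}\label{sec:concl}

The CUSUM can peak away from the changepoint only if two sample means from the same regime differ by a fixed fraction of the observed change. The strong law rules this out for long blocks, which proves consistency with the best possible order of error. An estimated weight matrix adds little work, because the inequality is deterministic and the scores are linear in that matrix. The hypothesis that the mean score changes is a real restriction, since on the torus the score does not distinguish a direction from its mirror image.

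\end{document}
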